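# A Short Proof of the Reduction from Delayed Feedback to Multi-batched Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Yang, Zhong, Wu, Liu, Wang and Du (2023), which transfers the regret guarantee of a multi-batched algorithm to an environment with stochastic delays. We give a short, self-contained proof. Once the run of the base algorithm is fixed, both regret bounds follow from one deterministic observation and Markov's inequality. The proof covers adaptive stopping rules and cyclic policy sequences in bandits, Markov decision processes and Markov games. The theorem is not correct exactly as printed. We prove it in corrected form, and justify each correction by a two-armed counterexample.

## 1 Introduction

A learner with delayed feedback must keep acting while its recent observations are in transit. Yang et al. (2023) proposed a general remedy: take an algorithm that works in few batches, and prolong each batch until enough data have arrived.

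Suppose the algorithm uses $N_b$ batches and has regret at most $\widetilde R$ in $K$ undelayed episodes of length $H$, with probability $1-\delta$. Their Theorem 1 asserts that, with the same probability, its regret $R$ under i.i.d. delays satisfies

$$
R\le \frac1q\widetilde R+\frac{2HN_b\log(K/\delta)}{q}+HN_b\,d_\tau(q), \tag{1}
$$

where $d_\tau(q)$ is the $q$-quantile of the delay. For $(v,b)$-subexponential delays it also asserts

$$
R\le \widetilde R+HN_b\Big(\mathbb E[\tau]+\min\big\{\sqrt{2v^2\iota},\,2b\iota\big\}\Big),\qquad \iota=\log\frac{3KH}{2\delta}. \tag{2}
$$

The original proof uses a separate concentration lemma for each bound. For (1), it estimates the number of arrivals by a Chernoff bound, takes a union bound over batches, and treats long and short batches separately. It then passes from the horizon $K/q$ to the factor $1/q$, a step that does not follow from the hypothesis. This suggests two questions:

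> 1. Is there one elementary argument behind both bounds?
> 2. In exactly what form do the bounds hold?

Table 1 compares the printed statement with the one we prove.

**Table 1.** Here $\ell$ bounds the length of the policy sequence in a batch, $\varepsilon\in(0,1]$ is arbitrary, and $L=\log(K/\delta)$. The terms $HN_bd_\tau(q)$ and $HN_b\mathbb E[\tau]$ are unchanged.

| | As printed | This work | Why it must change |
|---|---|---|---|
| Coefficient of $\widetilde R$ in (1) | $1/q$ | $(1+\varepsilon)/q$ | Proposition 2(a) |
| Middle term of (1) | $2HN_bL/q$ | $2\ell HN_b\log(2\ell/\delta)/(\varepsilon q)$ | Proposition 2(b) |
| Deviation term in (2) | $\min\{\sqrt{2v^2\iota},2b\iota\}$ | $\max\{\sqrt{2v^2L},2bL\}$ | Proposition 2(c) |
| Failure probability | $\delta$ | $2\delta$ | Proposition 2(d) |

**Our Contributions.**

- **A shorter proof.** We charge each observation used by the base algorithm a geometric waiting time. The quantile bound then takes one application of Markov's inequality. It needs no arrival lemma, union bound over batches, long/short distinction or rescaling of the horizon. The subexponential bound is the case in which no waiting time exceeds one.
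- **A corrected statement.** The changes in Table 1 are prompted by counterexamples. With one policy per batch and $\varepsilon=1$, our quantile bound is (1) with $2\widetilde R$ in place of $\widetilde R$ and $\log(2/\delta)$ in place of $\log(K/\delta)$.

### 1.1 Related Works

**Reductions for delayed feedback.** The batched reduction and the shape of both bounds are due to Yang et al. (2023), and we know of no other proof of their general theorem. In the subexponential case we keep their union bound over delays. Simulating an undelayed learner from queues, and extending the run until that learner has made $K$ steps, are ideas of Joulani et al. (2013). Mandel et al. (2015) develop the queue method further.

**Quantile bounds.** Lancewicki et al. (2021) proved quantile bounds for multi-armed bandits. Their introduction explains these bounds informally by charging rounds with long delays to rounds with short delays, supposing that each delay is known when the action is taken. We use this idea only in the analysis, so the learner needs no such knowledge. Schlisselberg et al. (2026) bound the phase lengths of a particular elimination algorithm for linear bandits and obtain a sharper dependence on $q$ in that setting.

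**Geometric waiting times.** When feedback is either immediate or lost, Dai et al. (2024) repeat each action until it is observed. This multiplies expected regret by at most the inverse of the smallest observation probability. Our waiting times are the analogue for delays. The one-line estimate of their moment generating function is standard; see Janson (2018, Eq. (2.4)).

## 2 Preliminary

**Sequential Decision Making.** We need only two features of the model. First, playing a joint policy $\pi$ for an episode produces a fresh trajectory whose law depends only on $\pi$. Second, each policy has a *gap* $\Delta(\pi)\in[0,H]$, and regret is the sum of the gaps of the policies played.

For a single agent, the gap is $(V_1^\star-V_1^\pi)(s_1)$. In a two-player zero-sum game it is the duality gap. In a general-sum game it is the largest gain from a unilateral deviation, counted as zero if every deviation loses.

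**Delayed Feedback.** The trajectory of episode $k$ arrives at the end of episode $k+\tau_k$. We write $R$ for the regret of the first $K$ episodes under delays.

**Assumption 1.** The delays are i.i.d. copies of a nonnegative integer-valued variable $\tau$, independent of the randomness of the environment and the learner. We put $d_\tau(q)=\min\{d\ge 0:\Pr[\tau\le d]\ge q\}$.

Assumption 1 is in force throughout. The next assumption is used only for the second bound.

**Assumption 2.** For some $v,b>0$, we have $\mathbb E\,e^{\gamma(\tau-\mathbb E[\tau])}\le e^{v^2\gamma^2/2}$ whenever $|\gamma|\le1/b$.

## 3 Multi-batched Algorithms

A multi-batched algorithm $\mathcal{ALG}$ begins each batch by choosing a list of policies and a stopping rule from its earlier data. It plays the list cyclically, starting at the first entry, and tests the rule after each trajectory. When the rule is met, the next batch begins.

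The rule may depend on the trajectories in any way, so batch lengths may be random. We call one traversal of the list a *pass*. Algorithms with low switching cost give lists of length one.

## 4 A Regret Bound for Sequential Decision Making with Delayed Feedback

The reduction keeps playing the current list until $\mathcal{ALG}$ has the data it needs.

> **Algorithm 1: Running $\mathcal{ALG}$ under delays.** In each batch:
>
> 1. Obtain the list and stopping rule from $\mathcal{ALG}$. Open an empty queue for each entry of the list.
> 2. Play the list cyclically, starting at the first entry.
> 3. After each episode, append this batch's newly arrived trajectories to the queues of their entries, in order of play.
> 4. Then let $\mathcal{ALG}$ continue reading from the queues in cyclic order, one trajectory at a time, testing its rule after each read. It pauses when the queue it needs is empty.
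> 5. When the rule is met, end the batch and discard its unread and outstanding trajectories.

This is Algorithm 2 of Yang et al. (2023), except that their version passes all arrivals to $\mathcal{ALG}$ at once. Doing so can create datasets that never occur without delays, about which an undelayed guarantee says nothing. Proposition 2(e) shows that it can cause linear regret.

**Theorem 1.** *Let $\delta\in(0,1/2)$. Suppose that in $K$ undelayed episodes $\mathcal{ALG}$ uses at most $N_b$ batches, with lists of length at most $\ell$, and that its regret is at most $\widetilde R$ with probability at least $1-\delta$. For every $q\in(0,1)$ and $\varepsilon\in(0,1]$, with probability at least $1-2\delta$, Algorithm 1 satisfies*

$$
R\le\frac{1+\varepsilon}{q}\,\widetilde R+\frac{2\ell HN_b\log(2\ell/\delta)}{\varepsilon q}+HN_b\,d_\tau(q). \tag{3}
$$

*Under Assumption 2, with probability at least $1-2\delta$, it satisfies*

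$$
R\le\widetilde R+HN_b\big(\mathbb E[\tau]+C_\tau\big), \tag{4}
$$

*where $C_\tau=\max\{\sqrt{2v^2L},\,2bL\}$ and $L=\log(K/\delta)$.*

Appendix A contains the proof. Its idea is easiest to see when $\ell=1$. Call an episode *prompt* if its delay is at most $d$. A batch that needs $n$ trajectories ends at most $d$ episodes after its $n$-th prompt episode. Hence

$$
R\le\sum_{j=1}^K\Delta_jG_j+HN_b\,d,
$$

where the $\Delta_j$ are the gaps of an undelayed run and the $G_j$ are the waiting times between prompt episodes. The $G_j$ are i.i.d. geometric and independent of that run. For $d=d_\tau(q)$ their mean is at most $1/q$, which leads to (3). For $d=\mathbb E[\tau]+C_\tau$ they all equal one with probability at least $1-\delta$, which gives (4).

Algorithm 1 uses neither $q$ nor $\varepsilon$, and the right side of (3) is deterministic. We may therefore take its infimum over both parameters without any loss in probability.

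The factor $\ell$ can be avoided when lists are played to the end, as in phased elimination.

**Corollary 1.** *Suppose also that, without delays, every batch except possibly the last completes a pass. Then for every $q\in(0,1)$, with probability at least $1-2\delta$,*

$$
R\le\frac{2+2\log(2\ell/\delta)}{q}\,\widetilde R+HN_b\,d_\tau(q).
$$

## 5 Results on the Printed Statement

We now explain the differences between Theorem 1 and (1)–(2). Parts (a)–(d) below apply to both Algorithm 1 and the original version of the reduction.

**Proposition 2.** *Each of the following occurs in a two-armed bandit with $H=1$ and $N_b=2$.*

- *(a) With $\ell=1$ and any fixed $\delta$, bound (1) fails with probability tending to $1/2$ as $K\to\infty$.*
- *(b) With $\widetilde R=0$, $d_\tau(1/2)=1$ and $\ell=K$, we have $R=\ell-1$ with probability at least $1/2$.*
- *(c) For every $\delta<1/128$, bound (2) fails with probability greater than $2\delta$ for some valid pair $(v,b)$.*
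- *(d) Neither (1)–(2) nor (3)–(4) holds with probability $1-\delta$.*
- *(e) If all arrivals are passed to $\mathcal{ALG}$ at once, then $R=K$ with probability at least $1/4$, although $\widetilde R=1$, $\ell=1$ and $\tau\le2$.*

The examples are given in Appendix B.

## 6 Conclusion and Future Work

Fixing the run of the base algorithm reduces the analysis of the batched reduction to a computation with geometric variables. This proves both bounds of Yang et al. (2023) in corrected form. Proposition 2(b) shows that cyclic play has a cost linear in the list length. It would be interesting to determine the best black-box guarantee for a schedule that replays only the entries still awaited.

## Appendix A. Proof of Theorem 1

**Fixing the run.** Continue Algorithm 1 until $\mathcal{ALG}$ has read $K$ trajectories, and end the current batch there. This takes at least $K$ episodes. Since gaps are nonnegative, the regret of the extended run is at least $R$.

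View each batch as an initial segment of an infinite cyclic schedule, and draw in advance an independent delay for every position of every schedule. Each episode still receives a fresh delay, so the law of the process is unchanged.

Condition on these delays. The content of an unread trajectory affects nothing, so we may sample it at the moment it is read. Each request of $\mathcal{ALG}$ is then answered by a fresh trajectory of the requested policy. Thus, whatever the delays, the run seen by $\mathcal{ALG}$ has the undelayed law. In particular, it is independent of the delays.

From now on we fix that run and leave the delays random. Let $U$ be its regret and $n_m$ the number of trajectories read in batch $m$, so that $\sum_m n_m=K$. Since $\Pr[U>\widetilde R]\le\delta$, it suffices to prove each bound with $U$ in place of $\widetilde R$ and with failure probability $\delta$.

For a threshold $d\ge0$, call a position *prompt* if its delay is at most $d$. Both bounds come from the following observation.

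> $(\ast)$ If the first $t$ positions of a batch's schedule give every entry at least as many prompt positions as $\mathcal{ALG}$ reads from that entry, then the batch lasts at most $t+d$ episodes.

Indeed, after $t+\lfloor d\rfloor$ episodes all these trajectories have arrived, so $\mathcal{ALG}$ can finish its reads.

**Proof of (4).** Take $d=\mathbb E[\tau]+C_\tau$ and $\gamma=2L/C_\tau$. The definition of $C_\tau$ gives $\gamma\le1/b$ and $v^2\gamma^2/2\le L$. By Markov's inequality,

$$
\Pr[\tau>d]\le e^{v^2\gamma^2/2-\gamma C_\tau}\le e^{-L}=\delta/K.
$$

So with probability at least $1-\delta$, the first $n_m$ positions of every batch $m$ are prompt. These $K$ positions have total gap $U$. Applying $(\ast)$ with $t=n_m$ gives $R\le U+HN_bd$.

**Proof of (3).** Take $d=d_\tau(q)$, so that a position is prompt with probability $p\ge q$. Let $c_m$ be the total gap of the $m$-th list, and $r_m$ the number of complete passes that $\mathcal{ALG}$ reads in batch $m$. Then

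$$
\sum_m c_mr_m\le U,\qquad c:=\sum_m c_m\le\ell HN_b.
$$

We may assume $c>0$, since otherwise $R=0$. No entry of batch $m$ is read more than $r_m+1$ times. Let $W_m$ be the number of passes of its schedule needed to give every entry $r_m+1$ prompt positions. By $(\ast)$,

$$
R\le\sum_m c_mW_m+HN_bd. \tag{5}
$$

The variable $W_m$ is a maximum of at most $\ell$ sums, each of $r_m+1$ independent geometric variables $G$ on $\{1,2,\dots\}$ with success probability $p$. For $s=q\varepsilon/(1+\varepsilon)<p$,

$$
\mathbb E\,e^{sG}=\frac{p}{e^{-s}-1+p}\le\frac{p}{p-s}\le\frac{q}{q-s}=1+\varepsilon.
$$

Bounding a maximum of exponentials by their sum gives

$$
\mathbb E\,e^{sW_m}\le\ell(1+\varepsilon)^{r_m+1}\le2\ell\,e^{\varepsilon r_m}.
$$

By convexity of the exponential, the weighted average $Y=\sum_m(c_m/c)(sW_m-\varepsilon r_m)$ satisfies $\mathbb E\,e^Y\le2\ell$. By Markov's inequality, $Y\le\log(2\ell/\delta)$ with probability at least $1-\delta$. On this event,

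$$
\sum_m c_mW_m\le\frac{\varepsilon U+c\log(2\ell/\delta)}{s}\le\frac{1+\varepsilon}{q}\,U+\frac{2c\log(2\ell/\delta)}{\varepsilon q}. \tag{6}
$$

Combining (5) and (6) with $c\le\ell HN_b$ proves (3). $\qquad\blacksquare$

**Proof of Corollary 1.** Each batch $m$ lasts at least $n_m$ episodes. Hence at most $n_M$ episodes of the last batch $M$ lie among the first $K$. They cost at most $U_M$, the part of $U$ incurred in that batch. Apply the argument for (5) and (6) to the other batches with $\varepsilon=1$. For these batches $r_m\ge1$, so $\sum_{m<M}c_m\le\sum_{m<M}c_mr_m\le U-U_M$. Adding back $U_M$ proves the claim. $\qquad\blacksquare$

## Appendix B. Proof of Proposition 2

Take a good arm with gap $0$ and a bad arm with gap $1$. Let $\mathcal{ALG}_n$ play the bad arm until it has at least $n$ observations, and the good arm afterwards. It has $N_b=2$, $\ell=1$ and undelayed regret $n$.

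**(a)** Use $\mathcal{ALG}_n$ with $K=4n$. Let $\tau$ be uniform on $\{1,K\}$ and take $q=1/2$, so that $d_\tau(q)=1$. Then $R=\min\{K,W+1\}$, where $W$ is the index of the $n$-th delay equal to $1$. This index is a sum of $n$ i.i.d. geometric variables, and has mean $2n$ and variance $2n$. The right side of (1) is

$$
2n+8\log(4n/\delta)+2=2n+o(\sqrt n).
$$

By the central limit theorem, $R$ exceeds it with probability tending to $1/2$.

**(b)** Again let $\tau$ be uniform on $\{1,K\}$. The first list consists of the good arm followed by $K-1$ copies of the bad arm. The batch stops once the good arm has been observed, and the second batch plays only the good arm. Without delays the regret is $0$. With probability $1/2$ we have $\tau_1=K$. The whole list is then played, and $R=K-1$.

**(c)** Use $\mathcal{ALG}_1$ with $K\ge5$. Let $\tau=1$ with probability $3/4$ and $\tau=4$ otherwise, so that $\mathbb E[\tau]=7/4$. Hoeffding's lemma states that a centered variable $X$ with range of length $a$ satisfies $\mathbb E\,e^{\gamma X}\le e^{a^2\gamma^2/8}$ for all real $\gamma$. So Assumption 2 holds with $v=3/2$ and every $b>0$.

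As $b\to0$, the right side of (2) tends to $9/2$. With probability $1/64$, however, $\tau_1=\tau_2=\tau_3=4$. The first observation then arrives at the end of episode $5$, and $R=5$.

**(d)** Let the base algorithm play the bad arm throughout with probability $\delta$, and run $\mathcal{ALG}_1$ otherwise. The hypothesis holds with $\widetilde R=1$. Let $\tau$ be geometric with parameter $1/2$, which satisfies Assumption 2 for some constants $v,b$. With positive probability the first $K$ delays are all at least $K$, and then $\mathcal{ALG}_1$ also plays only the bad arm. Hence $\Pr[R=K]>\delta$. For fixed $q,\varepsilon,\delta$, the right sides of (1)–(4) are $O(\log K)$, and so are less than $K$ for large $K$.

**(e)** Modify $\mathcal{ALG}_1$ so that its second batch plays the bad arm if the first dataset contains more than one observation. This never happens without delays, so $\widetilde R=1$. Let $\tau$ be uniform on $\{1,2\}$. With probability $1/4$ we have $\tau_1=2$ and $\tau_2=1$, so the first two observations arrive together. If both are passed to the algorithm, then $R=K$. $\qquad\blacksquare$
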